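# The shifted economy BFGS method with memory at least five: a tight complexity bound quadratic in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The worst-case behaviour of the shifted economy BFGS method of Vlček and Lukšan (Report V-1290, 2023), without restarts, is studied for uniformly convex functions with condition number $Q$. First, for a class of updates containing both the secant variant and the variant tested in that report, it is shown that $O(Q^2\ln(1/\varepsilon))$ iterations with any Wolfe line search reduce the error by a factor $\varepsilon$, independently of the memory and the dimension. The main result is a matching lower bound. For the tested variant, every fixed memory $m\ge5$, every dimension $N\ge49$, large $Q$ and small $\varepsilon$, a smooth function is constructed on which $\Omega(Q^2\ln(1/\varepsilon))$ iterations are needed, although all stepsizes are exact and satisfy the Wolfe conditions. The method can thus be slower than steepest descent by a factor of order $Q$. If the memory is one, or if the shift is not allowed to increase, the dependence on $Q$ is at most linear.

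**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, shifted updates, worst-case complexity, lower bounds

## 1 Introduction

In this paper we ask how slow a limited-memory variable metric (VM) method can be for the problem

$$\min f(x):\ x\in\mathcal R^N,$$

where $f$ is smooth and uniformly convex, with minimum value $f^*$ and condition number $Q$.

The iterates have the form $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. The stepsizes $t_k>0$ satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.1}$$

$0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. A stepsize is *exact* if $g_{k+1}^Ts_k=0$. We put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. Where no confusion can arise, the index $k$ is dropped and $k+1$ is written as $+$.

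Vlček and Lukšan [15] proposed the shifted economy BFGS method, which builds on their shifted updates [14]. It computes a direction with about half of the multiplications needed by the L-BFGS [10] and BNS [2] methods, and with memory $m=5$ it took less time than both in their tests. They proved global and R-linear convergence. For fixed $m$, the constants in their proof give a bound of order $(N^2Q^2+NQ^{2m+1})\ln(1/\varepsilon)$ on the number of iterations needed to reduce $f-f^*$ by a factor $\varepsilon$. We determine how far this bound can be improved.

The natural target is $O(Q\ln(1/\varepsilon))$. This holds for steepest descent with exact stepsizes [5] and, after an initial phase, for the full BFGS method [9]. The negative results known to us concern other questions: failure of BFGS-type methods on non-convex functions [12, 3, 6], the rate of the full BFGS method without uniform convexity [7], and examples of a few steps on which conjugate gradient methods do no better than steepest descent [4]. We know of no published lower bound of order $Q^2$ for a BFGS-type method with exact stepsizes on this problem.

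In Section 2 we recall the method. In Section 3 we prove the bound $O(Q^2\ln(1/\varepsilon))$, uniformly in $m$ and $N$, and give two cases where $Q^2$ can be replaced by $Q$. The determinant technique used there goes back to [11, 1] and was applied to shifted updates in [14]. In Section 4 we construct a cycle of three exact steps with very little progress. In Section 5 we repeat it and show that the order $Q^2\ln(1/\varepsilon)$ is attained by the variant tested in [15], for each fixed $m\ge5$ and all $N\ge49$. As in [12, 3, 8], we prescribe the iterates first and construct the function afterwards, here by convex interpolation in the sense of [13].

## 2 The shifted economy BFGS method

Let $\kappa>1$, $\delta_0\in(0,1)$ and $\delta_1>0$ be given and let $\phi$ be the angle between $s$ and $y$. The shift (5.12) of [15] is

$$\sigma=\mu\,\frac b{|y|^2},\qquad \mu=\Big(1+\sqrt{\max[\delta_0,\sin^2\phi]}\Big)^{-\kappa},\tag{2.1}$$

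so that $2^{-\kappa}\le\mu\le\bar\mu\triangleq(1+\sqrt{\delta_0})^{-\kappa}<1$. Put $\tilde s=s-\sigma y$, $\tilde b=\tilde s^Ty=(1-\mu)b$ and $P=I-y\tilde s^T/\beta$. We consider update parameters with

$$\tilde b\le\beta\le b,\qquad\gamma\ge\delta_1\tilde b.\tag{2.2}$$

Let $e_1,\dots,e_m$ be the coordinate vectors of $\mathcal R^m$ and define $J$ by $Je_1=0$, $Je_{i+1}=e_i$. Multiplication by $J$ from the right moves the columns of a matrix one place to the right and discards the last one. By relation (6.1) of [15], Algorithm 1 of [15] with memory $m$ and without restarts can be written as $H_0=I$, $W_0=0\in\mathcal R^{N\times m}$,

$$W_+=P^TWJ+\tilde se_1^T/\sqrt\gamma,\qquad A_+=W_+W_+^T,\qquad H_+=\sigma I+A_+.\tag{2.3}$$

The choice $\beta=\gamma=\tilde b$ satisfies the secant condition. The experiments in [15] use $\beta=\gamma=b$, with $m=5$, $\kappa=2.1$ and $\delta_0=10^{-10}$. As there, we call the variant $\beta=\gamma=b$ *se-BFGS*. For it,

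$$P^T=I-sy^T/b+\mu\,yy^T/|y|^2,\qquad P^Ts=\sigma y.\tag{2.4}$$

**Assumption 2.1.** *The function $f$ is twice continuously differentiable and $\underline GI\preceq\nabla^2f(x)\preceq\overline GI$ for all $x$, where $\underline G>0$. We denote $Q=\overline G/\underline G$.*

This assumption gives the standard inequalities

$$1/\overline G\le b/|y|^2\le|s|^2/b\le1/\underline G,\qquad|g|^2\ge2\underline G(f-f^*).\tag{2.5}$$

## 3 Upper bounds

In this section $c,C$ denote positive constants which depend only on $\kappa,\delta_0,\delta_1,\varepsilon_1,\varepsilon_2$ and may change from line to line. Since $JJ^T\preceq I$ and $Je_1=0$, we have

$$A_+\preceq P^TAP+\tilde s\tilde s^T/\gamma.\tag{3.1}$$

Thus the truncation can only decrease $A_+$, and a determinant estimate can be summed over the whole run.

**Lemma 3.1.** *There is a constant $\Lambda\ge1$, depending only on $\kappa,\delta_0,\delta_1$, with the following property. Let $\sigma=\mu b/|y|^2$, where $\mu>0$ does not exceed the value in (2.1), and let (2.2) and (3.1) hold. For $\zeta\ge\Lambda\sigma$ put $K=\zeta I+A$ and $\theta^2=\zeta s^TK^{-1}s/(\sigma b)$. Then*

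$$\ln\det(\zeta I+A_+)-\ln\det K\le-c+C\ln(1+\theta^2).\tag{3.2}$$

**Proof.** Let $\hat K=\zeta I+P^TAP+\tilde s\tilde s^T/\gamma$. The quadratic forms of $K$ and $\hat K$ coincide on $\tilde s^\perp$. Taking Schur complements, we get

$$\det\hat K/\det K=(\tilde s^TK^{-1}\tilde s)\min\{v^T\hat Kv:\ \tilde s^Tv=1\}.$$

Put $\rho=b/\beta\in[1,1/(1-\mu)]$, $\alpha=1-\rho(1-\mu)\in[0,\mu]$ and $v_*=K^{-1}\tilde s/\tilde s^TK^{-1}\tilde s$. The vector $v=\alpha v_*+y/\beta$ satisfies $\tilde s^Tv=1$ and $Pv=\alpha v_*$. In terms of the inner product $(v,w)=\zeta v^TK^{-1}w$, whose norm satisfies $\|v\|\le|v|$, this gives

$$\frac{\det\hat K}{\det K}\le\alpha^2+\frac{2\alpha(\tilde s,y)}\beta+\frac{\|\tilde s\|^2|y|^2}{\beta^2}+\frac{\|\tilde s\|^2}{\gamma\zeta}.\tag{3.3}$$

Let $Y=\|y\|/|y|\le1$. From $\|s\|^2=\theta^2\sigma b$ we obtain

$$(\tilde s,y)\le(\theta-\mu Y^2)b,\qquad\|\tilde s\|\le(\theta+\mu Y)b/|y|,\qquad\|\tilde s\|^2\le2(1+\theta^2)\sigma b.$$

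Since $\rho\mu-\alpha=\rho-1$, the right side of (3.3) is at most

$$\big[\alpha^2(1-Y^2)+(\rho-1)^2Y^2\big]+C(\theta+\theta^2)+C(1+\theta^2)\sigma/\zeta.$$

The bracket is convex in $\rho$, so it is at most $\max[\mu^2,\mu^2Y^2/(1-\mu)^2]$. Splitting $y$ into components parallel and orthogonal to $s$ gives $Y\le\sin\phi+\theta$. Moreover, $(1-\mu)/\mu\ge(1+\sin\phi)^\kappa-1\ge\kappa\sin\phi$. Hence the bracket is at most $\max[\bar\mu^2,\kappa^{-2}]+C(\theta+\theta^2)$.

The last maximum is less than one. For large $\Lambda$ we therefore have $\det\hat K/\det K\le e^{-c}(1+C\theta^2)$, and (3.2) follows from (3.1). □

**Theorem 3.1.** *Let $f$ satisfy Assumption 2.1. For all $m$ and $N$, the method (2.1)–(2.3) with stepsizes satisfying (1.1) gives*

$$f(x_k)-f^*\le Ce^{-ck/Q^2}\big(f(x_0)-f^*\big).$$

**Proof.** By (2.5), $2^{-\kappa}/\overline G\le\sigma_i\le1/\underline G$. For $i\ge1$, (1.1) and (2.5) give

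$$f(x_i)-f(x_{i+1})\ge\varepsilon_1t_i\sigma_{i-1}|g_i|^2\ge ct_i(f(x_i)-f^*)/Q,$$

and thus

$$f(x_k)-f^*\le\exp\Big(-\frac cQ\sum_{i=1}^{k-1}t_i\Big)\big(f(x_0)-f^*\big).\tag{3.4}$$

The second condition in (1.1) implies

$$s_i^TH_i^{-1}s_i=-t_ig_i^Ts_i\le t_ib_i/(1-\varepsilon_2).\tag{3.5}$$

Take $\zeta=\Lambda/\underline G$ and $\Phi_i=\ln\det(I+A_i/\zeta)\ge0$. Since $\zeta I+A_i\succeq H_i$, (3.5) gives $\theta_i^2\le CQt_i$, and Lemma 3.1 gives $\Phi_{i+1}-\Phi_i\le-c+CQt_i$. Further, $\Phi_1\le C$ by $|\tilde s_0|\le|s_0|$ and (2.5). Summation yields $\sum_{i=1}^{k-1}t_i\ge(ck-C)/Q$, and it remains to use (3.4). □

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $m=1$, or that for $k\ge1$ the shift $\sigma_k$ is replaced by the smaller of $\sigma_{k-1}$ and the value (2.1). Then*

$$f(x_k)-f^*\le\exp\Big(-\frac{ck-Cm\ln(2Q)}Q\Big)\big(f(x_0)-f^*\big).$$

**Proof.** The bounds on $\sigma_i$ and relations (3.4), (3.5) remain valid. It suffices to show that $\sum_{i=1}^{k-1}t_i\ge ck-Cm\ln(2Q)$.

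(i) Let $m=1$ and $\rho_i=|s_i|^2/b_i$. Then $H_i\preceq C\rho_{i-1}I$, so (3.5) gives $t_i\ge c\rho_i/\rho_{i-1}\ge c(1+\ln\rho_i-\ln\rho_{i-1})$. We sum these inequalities and use (2.5).

(ii) For non-increasing shifts, take $\zeta_i=\Lambda\sigma_{i-1}$ and $\Phi_i=\ln\det(I+A_i/\zeta_i)$. Now $\theta_i^2\le Ct_i\sigma_{i-1}/\sigma_i$. Since $A_{i+1}$ has rank at most $m$, Lemma 3.1 gives

$$\Phi_{i+1}-\Phi_i\le-c+Ct_i+(C+m)\ln(\sigma_{i-1}/\sigma_i).$$

The logarithms sum to at most $\ln(2^\kappa Q)$, and $\Phi_1\le\ln(1+CQ)$. □

## 4 A slow cycle of three steps

From now on $\beta=\gamma=b$, $N\ge49$ and $m\ge5$ is fixed. For matrices, $|\cdot|$ is the Frobenius norm. Until the end of Section 5, the vectors $g_k$ are data to be chosen, and (2.1), (2.3) are applied to these data.

We first describe the idea, with $h$ of order $Q^{-1/2}$. The matrix $W$ has one singular value of order $h^{-2}$. Its singular vector $p$ is almost orthogonal to the gradient and determines the direction. The second step of each cycle meets very small curvature and stores a column of size $h^{-1}$. In the first step of the next cycle, $s$ and $y$ are almost orthogonal, and $P^T$ magnifies this column to size $h^{-2}$. The column then dominates until the first step of the cycle after that, when it is the fifth column of $W$. This is where $m\ge5$ is needed.

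The older columns will be controlled by the following lemma. We call a linear map on matrices with $m$ columns a *forgetting map* if it has the form $X\mapsto\mathcal P(LXJ^3)$, where $L$ has spectral norm at most one and $\mathcal P$ is an orthogonal projector for the Frobenius inner product.

**Lemma 4.1.** *Let $X_{j+1}=\mathcal T_jX_j+F_j$, where $\mathcal T_j$ are forgetting maps, $|X_0|\le\epsilon$ and $|F_j|\le\epsilon$. Then $|X_j|\le2m(m+1)\epsilon$ for all $j$.*

**Proof.** Suppose first that all $F_j=0$. Then $X_{j+1}=L_jX_jJ^3-E_j$ with $|E_j|^2\le|X_j|^2-|X_{j+1}|^2$. Since $J^m=0$,

$$|X_m|^2\le\Big(\sum_{j<m}|E_j|\Big)^2\le m\big(|X_0|^2-|X_m|^2\big).$$

Thus any product of $m$ forgetting maps has norm at most $\sqrt{m/(m+1)}$, while each factor has norm at most one. In the general case, superposition gives $|X_j|\le\epsilon m/\big(1-\sqrt{m/(m+1)}\big)\le2m(m+1)\epsilon$. □

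We use three small parameters, chosen in the order $\omega$, $\varrho$, $h$. Each is sufficiently small in terms of $m,\kappa,\delta_0$ and the preceding ones; in particular $h\le\varrho^4$. The constants in $O(\cdot)$ may depend on $m,\kappa,\delta_0,\omega$, but not on $\varrho$, $h$, $N$ or the iteration. By $o(1)$ we denote a quantity bounded by $C_0\omega+O(\varrho)$, where $C_0$ depends only on $m,\kappa,\delta_0$. Put

$$\lambda=\omega h^2,\qquad R=6m(m+1).$$

Fix a unit vector $z$ and call the vectors orthogonal to it *horizontal*. The *tilt* of a vector $v$ is $\langle v\rangle=(\varrho^2/h)z^Tv$. For a matrix, the same formula defines a row vector. The vector $\bar z=(h/\varrho^2)z$ has tilt one.

Within a cycle we number the points $x_0,\dots,x_3$. The *state* at its beginning consists of $x_0$, $g_0$, $W_0$ and $\sigma_{-1}$. It is called *regular* if there are $u,p,a,V$ such that

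$$g_0=\lambda x_0=\varrho^2z+\lambda u,\quad z^Tu=0,\quad|u|\le2,\quad\sigma_{-1}\le1,\tag{4.1}$$

$$W_0=h^{-2}\omega\,pa^T+h^{-1}V,\quad|p|=1,\quad V^Tp=0,\quad g_0^Tp=-h^2,\tag{4.2}$$

$$|pa^T+V|\le R,\qquad|\langle V\rangle|\le\varrho,\tag{4.3}$$

$$Va=0,\qquad|a|\ge4^{-\kappa}/5.\tag{4.4}$$

It is called *initial* if (4.2) and (4.3) hold, $g_0$ and $p$ are horizontal, $|g_0|\le2h^2$, and $d_0$ is a positive multiple of $p$. In both cases $|a|^2+|V|^2\le R^2$.

**Lemma 4.2.** *Let a regular state be given, or an initial state together with a horizontal vector $u$, $|u|\le2$. Let $|\alpha-1|\le\varrho$, and let $n\perp p$ be a horizontal unit vector such that $\nu\triangleq(J^3)^TV^Tn$ satisfies $|\nu|\ge1/4$. Then $t_k>0$ and $g_{k+1}$, $k=0,1,2$, can be chosen with the following properties.*

*(a) $g_{k+1}^Ts_k=0$ for $k=0,1,2$. Further, $g_3=\lambda x_3$ in the regular case and $g_3=\lambda(\varrho^2z+\lambda u)$ in the initial case.*

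*(b) We have $\sigma_2\le1$, $y_1^Ts_0>0$ and*

$$s_0,\,s_1=\alpha p+O(h),\qquad s_2=\tfrac h3(\omega p-n)+O(h^2),\qquad y_0=hn+O(h^2),\qquad y_1=O(h^2),$$

$$(b_0,b_1,b_2)/h^2=(1,\,1+\mu_0,\,\tfrac13)+o(1),\qquad g_0^T[s_0,s_1,s_2]/h^2=-(1,1,0)+o(1).$$

*(c) Relations (4.2) and (4.4) hold for $W_3$, for $\bar g\triangleq\varrho^2g_3/z^Tg_3$ in place of $g_0$, and for some $p',a',V'$. Moreover, $p'=-n+O(h)$ and $V'e_2=\psi p+O(\varrho)$ with $\frac12\le\psi\le1$.*

*(d) For some forgetting maps $\mathcal T,\mathcal T'$,*

$$p'a'^T+V'=\mathcal T(pa^T+V)+\psi pe_2^T+O(\varrho),\qquad\langle V'\rangle=\mathcal T'\langle V\rangle+O(\varrho^2).$$

**Proof.** In both cases $\langle p\rangle=O(h)$, and every vector $v$ satisfies

$$g_0^Tv=h\,O(|\langle v\rangle|+h|v|).\tag{4.5}$$

Moreover, $d_0$ is a positive multiple of a vector $p+hv$ with $v=O(\varrho)$ and $\langle v\rangle=O(\varrho^2)$. In the initial case $v=0$. In the regular case $W_0W_0^T=h^{-4}\omega^2|a|^2pp^T+h^{-2}VV^T$, so that

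$$v=-\big(VV^Tg_0/h+h\sigma_{-1}g_0\big)/(\omega^2|a|^2),$$

and the estimates follow from (4.3)–(4.5) and $\langle hg_0\rangle=\varrho^4$.

The construction depends on two numbers $\xi,\eta\in[-\varrho^2,\varrho^2]$, which are fixed in part (v). All estimates are uniform in them.

(i) *The first step.* Put $s_0=\alpha(p+hv)$. Then $-g_0^Ts_0=\alpha h^2(1+O(\varrho^2))$. Put

$$y_0=h(n+\xi\bar z)+h^2\theta p,$$

where $\theta$ is determined by $y_0^Ts_0=-g_0^Ts_0$, i.e. by $g_1^Ts_0=0$. This gives $\theta=1+O(\varrho)$. Hence $y_0/h=n+O(h)$, $\langle y_0/h\rangle=\xi+O(h)$ and $\sigma_0=\mu_0+O(\varrho)$. We can write

$$p_1\triangleq\tilde s_0/\alpha=p-hv_0,\qquad v_0=\sigma_0y_0/(\alpha h)-v=\mu_0n+O(\varrho),\qquad\langle v_0\rangle=O(\varrho^2).$$

With $U=V+\omega v_0a^T$ we have $W_0=h^{-2}\omega p_1a^T+h^{-1}U$ and

$$U=V+\omega\mu_0na^T+O(\varrho),\qquad\langle U\rangle=\langle V\rangle+O(\varrho^2).\tag{4.6}$$

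Further, $P_0^TW_0=W_0-(\alpha/b_0)p_1y_0^TW_0$, where $W_0^Ty_0=\omega a+V^Tn+O(\varrho)$. The new column $\tilde s_0/\sqrt{b_0}$ is an $O(h^{-1})$ multiple of $p_1$. Therefore

$$W_1=-h^{-2}p_1q^T+h^{-1}UJ,\qquad q=J^TV^Tn+O(\varrho).$$

Put $\hat q=(J^2)^Tq=\nu+O(\varrho)$. Then $R+1\ge|q|\ge|J^Tq|\ge|\hat q|\ge1/5$.

(ii) *The second step.* From $g_1^Ts_0=0$ and (4.5) we get $g_1^Tp_1=-\sigma_0g_1^Ty_0/\alpha=-h^2(\mu_0+O(\varrho))$. Also $U^Tg_1/h=U^Tn+O(\varrho)$. Thus

$$r\triangleq W_1^Tg_1=(1+\mu_0)q+\omega\mu_0J^Ta+O(\varrho)=(1+\mu_0)q+o(1).$$

In particular, $q^Tr$ is positive and bounded away from zero. We have

$$d_1=h^{-2}(q^Tr)(p_1+hv_1),\qquad v_1=-(UJr+h\sigma_0g_1)/q^Tr,$$

with $v_1=O(1)$ and $\langle v_1\rangle=O(\varrho)$. Put $s_1=\alpha(p_1+hv_1)$. Then $s_1=\alpha p+O(h)$, $\langle s_1\rangle=O(h)$, $g_0^Ts_1=-h^2(1+O(\varrho))$ and

$$-g_1^Ts_1=\alpha h^2\big(|r|^2+\sigma_0|g_1|^2\big)/q^Tr=h^2(1+\mu_0+o(1)).$$

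Put

$$w=\omega p-n+\eta\bar z,\qquad y_1=-(g_1^Ts_1)\,w/w^Ts_1,$$

so that $g_2^Ts_1=0$. Both $w^Ts_0$ and $w^Ts_1$ equal $\alpha\omega+O(h)$. Hence $y_1=O(h^2)$, $y_1^Ts_0>0$, $\sigma_1=O(h^{-2})$ and

$$\sigma_1y_1=\alpha\chi w,\qquad\chi=\frac{\mu_1\omega}{1+\omega^2}+O(h),\qquad P_1^T=I-\frac{\tilde s_1w^T}{w^Ts_1}.\tag{4.7}$$

Here $\tilde s_1=s_1-\alpha\chi w$ is bounded and has tilt $O(\varrho^2)$. Thus $P_1^T$ is bounded and changes the tilt of any vector by $O(\varrho^2)$ times its norm. By (2.4),

$$p_2\triangleq P_1^Tp_1=\chi w-hP_1^Tv_1=\chi w+O(h),\qquad\langle p_2\rangle=\chi\eta+O(h).$$

We obtain

$$W_2=-h^{-2}p_2q^TJ+h^{-1}U_2,\qquad U_2=P_1^TUJ^2+\psi\tilde s_1e_1^T,\qquad\psi=h/\sqrt{b_1}\in[\tfrac12,1].$$

(iii) *The third step.* Since $g_2=g_0+hn+O(h^2)$, (4.5) gives $g_2^Tp_2=h(-\chi+O(\varrho^2))$ and $U_2^Tg_2=O(h)$. Hence $\bar r\triangleq hW_2^Tg_2=\chi J^Tq+O(\varrho^2)$. In

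$$h^3d_2=(q^TJ\bar r)\,p_2-hU_2\bar r-h^3\sigma_1g_2,$$

the coefficient of $p_2$ is positive and bounded away from zero. The other two terms are $O(h)$ and have tilt $O(\varrho^4)$. Thus $d_2$ is a positive multiple of a vector $\bar w$ with

$$\bar w=w+O(h),\qquad\langle\bar w\rangle=\eta+O(\varrho^4).\tag{4.8}$$

Put $s_2=h\bar w/3$ and define $g_3$ as in (a). In both cases $(g_3-g_0)/h$ is $O(h)$ and has tilt $O(\varrho^4)$. From $y_2=(g_3-g_0)-y_0-y_1$ we get

$$y_2/h=-n+O(h),\qquad\langle y_2/h\rangle=-\xi+O(\varrho^4).$$

Consequently $b_2=h^2(\frac13+O(h))$, $\sigma_2=\mu_2/3+O(h)$, and by (2.4)

$$P_2^T=I+wn^T+\mu_2nn^T+O(h).\tag{4.9}$$

The vector $\tilde s_2/h$ is bounded and has tilt $O(\varrho^2)$, so $P_2^T$ also changes the tilt of any vector by $O(\varrho^2)$ times its norm. Now $p_2-\chi\bar w$ is $O(h)$ with tilt $O(\varrho^4)$, and $P_2^T\bar w=3\sigma_2y_2/h$ by (2.4). Therefore

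$$p_3\triangleq P_2^Tp_2=-\chi\mu_2n+O(h),\qquad\langle p_3\rangle=-\chi\mu_2\xi+O(\varrho^4).$$

Finally,

$$h^2W_3=-p_3\hat q^T+hU_3,\qquad U_3=P_2^TP_1^TUJ^3+\psi P_2^T\tilde s_1e_2^T+h\tilde s_2e_1^T/\sqrt{b_2}.\tag{4.10}$$

The last term of $U_3$ is $O(h)$. By (4.6), $U_3=O(1)$ and $\langle U_3\rangle=\langle V\rangle J^3+O(\varrho^2)$.

(iv) *The new state.* By (4.10), $h^2W_3$ is an $O(h)$ perturbation of a rank-one matrix whose norm is bounded away from zero. Its largest singular value is therefore simple, with a unit left singular vector $p'=p_3/|p_3|+O(h)=-n+O(h)$. Define

$$a'=h^2W_3^Tp'/\omega,\qquad\Pi=I-a'a'^T/|a'|^2,\qquad V'=h(I-p'p'^T)W_3=hW_3\Pi.$$

Then $W_3=h^{-2}\omega p'a'^T+h^{-1}V'$, $V'^Tp'=0$ and $V'a'=0$. From $\omega a'=-|p_3|\hat q+O(h)$ we get $\Pi\hat q=O(h)$ and

$$a'=-\frac{\mu_1\mu_2}{1+\omega^2}\,\nu+O(\varrho),\tag{4.11}$$

so $|a'|\ge4^{-\kappa}/5$. Taking tilts in $\omega|a'|^2p'=h^2W_3a'=-(\hat q^Ta')p_3+hU_3a'$ gives

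$$\langle p'\rangle=\langle p_3\rangle/|p_3|+O(h)=-\xi+O(\varrho^4).\tag{4.12}$$

Next, $V'=U_3\Pi-p_3(\Pi\hat q/h)^T$. Taking tilts gives $\langle V'\rangle=\langle V\rangle J^3\Pi+O(\varrho^2)$, which is the second relation in (d). Multiplying by $I-p'p'^T$ instead gives $V'=(I-nn^T)U_3\Pi+O(h)$.

By (4.9), the matrix $E=(I-nn^T)P_2^T$ equals $I-nn^T+\omega pn^T+O(h)$. Hence $Ew=O(h)$ and $E\tilde s_1=\alpha p+O(h)$, and (4.7) yields

$$EP_1^T=I-nn^T-pp^T+(\omega+1/\omega)pn^T+O(h).$$

Since $e_2^T\nu=0$, (4.11) implies $\Pi e_2=e_2+O(\varrho)$. It also implies $n^TVJ^3\Pi=\nu^T\Pi=O(\varrho)$. Using (4.6), (4.10) and $V^Tp=0$, we arrive at

$$V'=\big[(I-nn^T)V+(1+\omega^2)\mu_0\,pa^T\big]J^3\Pi+\psi pe_2^T+O(\varrho).$$

As $J^3e_2=0$, this gives $V'e_2=\psi p+O(\varrho)$. Together with (4.11) it also gives the first relation in (d), with

$$L=I-pp^T-nn^T+(1+\omega^2)\mu_0\,pp^T+\frac{\mu_1\mu_2}{1+\omega^2}\,nn^T,\qquad\mathcal P(Y)=nn^TY+(I-nn^T)Y\Pi.$$

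This is a forgetting map, because $(1+\omega^2)\bar\mu\le1$ for small $\omega$.

(v) *The choice of $\xi,\eta$.* It remains to achieve $\bar g^Tp'=-h^2$ and $g_3^Ts_2=0$. Since $\bar g=\varrho^2z+O(h^2)$, relations (4.12) and (4.8) give

$$F_1\triangleq-(\bar g^Tp'+h^2)/h=\xi+O(\varrho^4),\qquad F_2\triangleq\bar g^T\bar w/h=\eta+O(\varrho^4).$$

All the vectors constructed above depend continuously on $(\xi,\eta)$. Thus $(\xi,\eta)\mapsto(\xi-F_1,\eta-F_2)$ is a continuous map of $[-\varrho^2,\varrho^2]^2$ into itself. By Brouwer's theorem it has a fixed point, where $F_1=F_2=0$. □

## 5 The lower bound

Each cycle moves along a nearly horizontal segment and then turns through a right angle. For the data to come from a convex function, the path must keep away from each of its segments for a long time. We steer it along the following polygon, which resembles a square whose plane turns slowly.

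**Lemma 5.1.** *Let $M$ be a large integer and $\Delta=(1-\cos(2\pi/M))/12$. There are points $u_j\in\mathcal R^{48}$ with $|u_j|=\sqrt2$ and $u_{j+1}-u_j=\ell\tau_j$, where $|\tau_j|=1$ and $2-\Delta\le\ell\le2$, such that*

$$\tau_j^T\tau_{j+1}=0,\qquad0.9\le-\tau_j^T\tau_{j+2}\le1-\Delta/4,\tag{5.1}$$

$$\tau_{j+1}^T(u_i-u_j)\ge\Delta/4\quad\text{for }\ i\notin\{j,j+1\},\ \ |i-j|\le M^{12}/4.\tag{5.2}$$

**Proof.** For integers $t$ let $w_t=12^{-1/2}\big(\exp(2\pi\mathrm it/M^r)\big)_{r=1}^{12}$, regarded as a unit vector in $\mathcal R^{24}$. Put

$$v_{2t}=(-1)^t(w_t,0),\qquad v_{2t+1}=(-1)^t(0,w_t),\qquad u_j=v_j+v_{j+1}.$$

Vectors $v_j$ with indices of different parity are orthogonal, and $v_j^Tv_{j+2t}=(-1)^t\varphi(t)$, where $\varphi(t)=\frac1{12}\sum_{r=1}^{12}\cos(2\pi t/M^r)$.

For $0<|t|<M^{12}$, the term with the least $r$ such that $M^r\nmid t$ shows that $\varphi(t)\le1-\Delta$. For $|t|\le M^{12}/4$, the term $r=12$ shows that $\varphi(t)\ge-11/12$. For large $M$, $\varphi(1)\ge1-3\Delta/2$ and $\varphi(2)$ is close to one.

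From $\ell\tau_j=v_{j+2}-v_j$ we get $\ell^2=2+2\varphi(1)$, $\tau_j^T\tau_{j+1}=0$ and $-\tau_j^T\tau_{j+2}=1-(1-\varphi(2))/\ell^2$. This proves the bounds on $\ell$ and (5.1). For $i\in\{j+2t,j+2t+1\}$ we have

$$\ell\,\tau_{j+1}^T(u_i-u_j)=1+\varphi(1)-(-1)^t\big(\varphi(t)+\varphi(t-1)\big).$$

In the range of (5.2), this is at least $\Delta/2$ for even $t\ne0$ and at least $1/6-3\Delta/2\ge\Delta/2$ for odd $t$. □

We place the polygon in the horizontal subspace and take $M=\lceil h^{-2/9}\rceil$. Then $\Delta$ is of order $h^{4/9}$, which is much larger than $\sqrt h$, and $M^{12}$ is of order $h^{-8/3}$.

Multiplying all points and gradients by one positive number does not change $\sigma$ or $W$. We describe cycle $j$ *in its own units*, which means that the true points and gradients are divided by a scale $\zeta_j$ and function values by $\zeta_j^2$.

**Lemma 5.2.** *There is an infinite sequence of points and gradients which obeys (2.1), (2.3) from $H_0=I$ and has $g_{k+1}^Ts_k=0$ for all $k$. It consists of one preliminary step, an initial cycle $j=0$ and regular cycles $j\ge1$, all cycles being as in Lemma 4.2. The scales satisfy*

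$$\zeta_0=1,\qquad\zeta_1=\lambda,\qquad\zeta_{j+1}/\zeta_j=1-(2+o(1))\,\omega h^4/\varrho^4\quad(j\ge1).\tag{5.3}$$

*In cycle $0$ we have $p=\tau_0$ and $n=-\tau_1$. In cycle $j\ge1$,*

$$u=u_j+O(\sqrt h),\quad p=\tau_j+O(\sqrt h),\quad n=-\tau_{j+1}+O(\sqrt h),\quad2\alpha=\ell+O(\sqrt h).\tag{5.4}$$

**Proof.** (i) We give the preliminary step the index $-1$. Let $2\vartheta\in(0,1)$ be the value of $\mu$ in (2.1) for $\phi=\pi/4$. Put $S=\sqrt{2+2\vartheta^2}$ and $\Gamma=S/(1+\vartheta)\in[1,\sqrt2]$. For horizontal orthonormal vectors $w_1,w_2$, let

$$g_{-1}=-\Gamma h^2w_1,\qquad s_{-1}=4\Gamma w_1,\qquad g_0=-\Gamma h^2w_2.$$

This is a steepest descent step with $g_0^Ts_{-1}=0$ and $b_{-1}=4\Gamma^2h^2$. Direct calculation gives $W_0=2h^{-1}\big((1-\vartheta)w_1+\vartheta w_2\big)e_1^T$ and $d_0=4\Gamma\vartheta Sp$, where we define

$$p=\big((1-\vartheta)w_1+(1+\vartheta)w_2\big)/S,\qquad n=\big((1+\vartheta)w_1-(1-\vartheta)w_2\big)/S.$$

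Choose $w_1,w_2$ so that $p=\tau_0$ and $n=-\tau_1$. The state is initial, with $a=O(h)$, $|V|\le2$ and $\langle V\rangle=0$, and $|\nu|=2(1-\vartheta)/S>1/2$.

Apply Lemma 4.2 with $\alpha=1$ and $u=u_1$. Translate the five points obtained so that $x_3=g_3/\lambda$. After division by $\zeta_1=\lambda$, the new state satisfies (4.1), (4.2) and (4.4) with $u=u_1$.

(ii) After a regular cycle we divide by $\zeta_{j+1}/\zeta_j=z^Tg_3/\varrho^2$. The new gradient is then $\bar g$, and (4.2), (4.4) hold again. By Lemma 4.2(b),

$$\varrho^2z^T(x_3-x_0)=(g_0-\lambda u)^T(x_3-x_0)=-(2+o(1))h^2,$$

which gives (5.3).

Condition (4.3) follows from Lemma 4.2(d) and Lemma 4.1, applied to all the cycles constructed so far. For $pa^T+V$ we take $\epsilon=3$ and obtain the bound $R$. For $\langle V\rangle$ we take $\epsilon=O(\varrho^2)$ and obtain a bound smaller than $\varrho$.

(iii) It remains to choose $\alpha,n$ in cycle $j\ge1$ and to keep $u$ near $u_j$. Let $\bar p=p+O(h)$ be the normalized horizontal part of $p$, and let $\theta=\bar p^T\tau_{j+1}$. We show by induction that

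$$|u-u_j|\le3\sqrt h,\quad|\bar p-\tau_j|\le2\sqrt h,\quad|\theta|\le\sqrt h,\quad\operatorname{dist}(u_{j+1},\,u+\mathcal R\bar p)=O(h).\tag{5.5}$$

This holds for $j=1$, and it implies $|u|\le2$. Define $\alpha$, $\alpha'>0$ and the horizontal unit vector $n\perp\bar p$ by

$$u_{j+2}-u=2\alpha\bar p-\alpha'n.$$

By (5.5), $2\alpha=\ell+O(\sqrt h)$, so $|\alpha-1|\le\varrho$. Also $-\alpha'n=\ell(\tau_{j+1}-\theta\bar p)+O(h)$, so $\alpha'=\ell+O(h)\le3$. This gives (5.4). Since $m\ge5$, Lemma 4.2(c) for the preceding cycle and (5.1) yield

$$|\nu|\ge n^TVe_2\ge-\tfrac12\tau_{j+1}^T\tau_{j-1}-O(\varrho)\ge\tfrac14.$$

Thus Lemma 4.2 applies. The next state has $u'=u+2\alpha\bar p+O(h)$ and $\bar p'=-n+O(h)$. Hence $u'+\alpha'\bar p'=u_{j+2}+O(h)$. This is the last relation of (5.5) for $j+1$. Its constant comes from Lemma 4.2 and the rescaling only, so it does not grow with $j$. Further,

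$$u'=u_{j+1}+\ell\theta\bar p+O(h),\qquad\bar p'=\tau_{j+1}-\theta\bar p+O(h),$$

which gives the first two relations. Finally, (5.1) gives $|\bar p'^T\tau_{j+2}|\le(1-\Delta/4)\sqrt h+O(h)\le\sqrt h$, because $\Delta/\sqrt h\to\infty$ as $h\to0$. □

We now assign function values. In a regular cycle, in its own units, we put

$$f_k=\tfrac\lambda2|x_k|^2\quad(k=0,3),\qquad f_k=\tfrac\lambda2|x_k|^2+\tfrac14h^2\quad(k=1,2).\tag{5.6}$$

These values agree at the common point of consecutive cycles. Since $\frac\lambda2(|x_{k+1}|^2-|x_k|^2)=g_0^Ts_k+o(1)h^2$, the three decreases $f_k-f_{k+1}$ are $h^2\big((\frac34,1,\frac14)+o(1)\big)$. In the initial cycle we prescribe the decreases $h^2(\frac58,1,\frac14)$, and in the preliminary step the decrease $b_{-1}/2$.

Compare these numbers with Lemma 4.2(b), recalling that $2^{-\kappa}\le\mu_0\le\bar\mu$. In its own units, every step satisfies

$$b_k/2\le f_k-f_{k+1}\le b_k-c_0h^2,\tag{5.7}$$

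where $c_0>0$ depends only on $\kappa$. In the rest of this section, $c,C$ denote positive constants which may depend on $m,\kappa,\delta_0,\omega,\varrho$, but not on $h$.

**Lemma 5.3.** *Any two points of the sequence satisfy*

$$D(i,k)\triangleq f_i-f_k-g_k^T(x_i-x_k)\ge c\big(|g_i-g_k|^2+h^2|x_i-x_k|^2\big).\tag{5.8}$$

**Proof.** The inequality does not depend on the units. If $g_i-g_k=O(h)$ and $x_i-x_k=O(1)$, it suffices to show that $D(i,k)\ge ch^2$. This is the situation in parts (i) and (ii).

(i) *Nearby points.* We have $D(k,k+1)=f_k-f_{k+1}$ and $D(k+1,k)=b_k-(f_k-f_{k+1})$. Both are at least $c_0h^2$ by (5.7). In any cycle, with $x_{-1}$ denoting the point preceding $x_0$,

$$\begin{aligned}D(3,1)&=D(3,2)+D(2,1)+y_1^Ts_2,\\ D(0,2)&=D(0,1)+D(1,2)+y_1^Ts_0,\\ D(-1,k)&=D(-1,0)+D(0,k)+(g_k-g_0)^Ts_{-1},\qquad k=1,2.\end{aligned}$$

Here $y_1^Ts_2=O(h^3)$, $y_1^Ts_0>0$ and $g_k-g_0=hn+O(h^2)$. In cycle $0$, the last inner product is positive because $n^Tw_1=1/\Gamma$. In a cycle $j\ge2$, $s_{-1}$ is a positive multiple of $\omega p_--n_-+O(h)$, where $p_-,n_-$ belong to the preceding cycle. The inner product is again positive, since $n^Tp_-\ge0.8$ and $n_-=-p+O(h)$.

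This settles $k\in\{1,2\}$, $-1\le i\le3$, except for $i=-1$ in cycle $1$, which is covered by (ii).

(ii) *Pairs containing one of the first four points.* We use the numbering of cycle $0$. By Lemma 4.2(b), $D(2,0)=(\frac38+o(1))h^2$ and $D(3,0)=(\frac18+o(1))h^2$. For $i=1,2,3$ we have $g_{-1}^T(x_i-x_0)<0$, and hence

$$D(i,-1)\ge b_{-1}/2-(f_0-f_i)\ge h^2/8.$$

Together with (i), this shows that $D(i,k)\ge c_1h^2$ for $-1\le k\le2$, $-1\le i\le3$, $i\ne k$, where $c_1>0$ depends only on $\kappa$.

Now let $x_i$ be any point of a regular cycle. In true units $x_i=O(\varrho^2)$, its horizontal part is $O(h^2)$, and $g_i,f_i=O(\varrho^2h^2)$. For $-1\le k\le2$ we have $x_k=O(1)$, $g_k=O(h)$, $z^Tg_k=O(h^2)$ and $f_k\ge h^2/4$. Therefore $D(i,k)=D(3,k)+O(\varrho^2h^2)$ and $D(k,i)=f_k+O(\varrho^2h^2)$. Both are at least $ch^2$.

(iii) *The remaining pairs.* Both points now belong to regular cycles. Put $\hat f_i=f_i-\frac\lambda2|x_i|^2$, $\hat g_i=g_i-\lambda x_i$ and $e=x_i-x_k$. Then

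$$D(i,k)=\tfrac\lambda2|e|^2+\hat f_i-\hat f_k-\hat g_k^Te.$$

At the end points of a cycle, $\hat f$ and $\hat g$ vanish. At its two inner points, $\hat f=h^2/4$ and $\hat g=hn+O(h^2)$ in its own units. Thus $|\hat g|^2\le5\hat f$ everywhere, and (5.8) will follow from

$$D(i,k)\ge\tfrac\lambda4|e|^2+\hat f_i+\hat f_k.$$

This is obvious if $x_k$ is an end point. Let $x_k$ be an inner point of cycle $j$, and use the units of that cycle. We have to prove

$$\tfrac\lambda4|e|^2-\hat g_k^Te\ge h^2/2.\tag{5.9}$$

Let $x_i$ be point number $0$, $1$ or $2$ of cycle $j'$, and let $\zeta=\zeta_{j'}/\zeta_j$. By (5.4),

$$x_i=\zeta\big((\varrho^2/\lambda)z+u^*+O(\sqrt h)\big),$$

where $u^*$ is $u_{j'}$, $(u_{j'}+u_{j'+1})/2$ or $u_{j'+1}$, respectively. The same formula holds for $x_k$, with $\zeta=1$ and a point of the segment $[u_j,u_{j+1}]$, which is orthogonal to $\tau_{j+1}$. Taking components along $z$ and $n$, we get

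$$|\zeta-1|\le Ch^2(1+|e|),\qquad n^Te=-\tau_{j+1}^T(u^*-u_j)+O(\sqrt h+|\zeta-1|).\tag{5.10}$$

Since $\hat g_k^Te=hn^Te+O(h^2|e|)$ and $Ch^2|e|\le\frac\lambda8|e|^2+C'h^2$, it follows that

$$\tfrac\lambda4|e|^2-\hat g_k^Te\ge\tfrac\lambda8|e|^2+h\,\tau_{j+1}^T(u^*-u_j)-Ch^{3/2}.\tag{5.11}$$

Suppose that $|j'-j|>M^{12}/4-1$. Then $|\zeta-1|\ge ch^{4/3}$ by (5.3), and $|e|\ge ch^{-2/3}$ by (5.10). The right side of (5.11) is at least $ch^{2/3}-Ch$, which proves (5.9).

Otherwise, as the points treated in (i) are excluded, $u^*$ is a vertex with index other than $j,j+1$, or the midpoint of an edge with such a vertex. By (5.1) and (5.2), $\tau_{j+1}^T(u^*-u_j)\ge\Delta/8$. The right side of (5.11) is then at least $ch^{13/9}-Ch^{3/2}$, and (5.9) follows again. □

The next lemma is a smooth form of the interpolation theorem of [13]; see [8] for a similar use of mollification.

**Lemma 5.4.** *Let finitely many triples $(x_i,g_i,f_i)$ with distinct $x_i$ satisfy (5.8), where $c,h\in(0,1)$. Then there is $f\in C^\infty(\mathcal R^N)$ with $f(x_i)=f_i$, $\nabla f(x_i)=g_i$ and $ch^2I\preceq\nabla^2f\preceq(3/c)I$.*

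**Proof.** Put $L=2/c$, $\tilde f_i=f_i-ch^2|x_i|^2/2$ and $\tilde g_i=g_i-ch^2x_i$. For $i\ne k$, (5.8) implies

$$\tilde f_i-\tilde f_k-\tilde g_k^T(x_i-x_k)>|\tilde g_i-\tilde g_k|^2/(2L).$$

This says that near $x_i-\tilde g_i/L$, the maximum in

$$F(v)=\max_k\big[\tilde f_k+\tilde g_k^T(v-x_k)+|\tilde g_k|^2/(2L)\big]$$

is attained only for $k=i$. The Moreau envelope $\min_v[F(v)+L|x-v|^2/2]$ is convex and has an $L$-Lipschitz gradient. For $x$ near $x_i$ the minimizer is $v=x-\tilde g_i/L$, so the envelope equals $\tilde f_i+\tilde g_i^T(x-x_i)$ there.

Convolution with a smooth, even probability density of sufficiently small support preserves these properties. Adding $ch^2|x|^2/2$ gives $f$. □

**Theorem 5.1.** *Let $m\ge5$. There are positive constants $c,C,Q_0$, depending only on $m,\kappa,\delta_0$, with the following property. For all $N\ge49$, all $\underline G,\overline G$ with $Q\ge Q_0$ and every integer $K\ge1$, there are $f\in C^\infty(\mathcal R^N)$ satisfying Assumption 2.1 and a point $x_0$ such that se-BFGS with exact stepsizes gives*

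$$f(x_k)-f^*\ge c\,e^{-Ck/Q^2}\big(f(x_0)-f^*\big)>0,\qquad0\le k\le K.\tag{5.12}$$

*These $K$ stepsizes satisfy (1.1) for all admissible $\varepsilon_1,\varepsilon_2$.*

**Proof.** Fix $\omega$ and $\varrho$. Let $c_2<1$ be a constant for which (5.8) holds, and define $h$ by $Q=3/(c_2h)^2$. Then $h$ is sufficiently small if $Q_0$ is large. Number the sequence of Lemma 5.2 consecutively from zero, in true units.

By (5.3), the triples $(x_k,g_k,f_k)$ tend to $(0,0,0)$, so (5.8) remains valid when this triple is added. The values $f_k$ are positive and strictly decreasing, so (5.8) also shows that all the points are distinct. Apply Lemma 5.4 to $(0,0,0)$ and the triples with $k\le K$. The resulting function has $f^*=0$, and its Hessian bounds have ratio $Q$.

Since $f$ is strictly convex and $g_{k+1}^Ts_k=0$, se-BFGS with exact stepsizes generates the prescribed points. As $b_k=-g_k^Ts_k$, conditions (1.1) follow from (5.7). Multiplying $f$ by a positive constant changes neither the iterates nor (1.1), so we can obtain the given $\underline G,\overline G$.

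Finally, $f_0\le Ch^2$. Cycle $j\ge1$ begins at iteration $3j+1$, where (4.1), (5.6) and (5.3) give

$$f_{3j+1}\ge\frac{\zeta_j^2\varrho^4}{2\lambda}\ge\frac{\omega\varrho^4h^2}2\Big(1-\frac{3\omega h^4}{\varrho^4}\Big)^{2(j-1)}.$$

Since $f_k$ is decreasing and $h^4=9/(c_2^4Q^2)$, this proves (5.12). □

Theorems 3.1 and 5.1 together give the following result.

**Corollary 5.1.** *Fix $m\ge5$ and $\kappa,\delta_0,\varepsilon_1,\varepsilon_2$. Let $N\ge49$, let $Q$ be sufficiently large and $\varepsilon$ sufficiently small. In the worst case over functions satisfying Assumption 2.1, starting points and stepsizes satisfying (1.1), se-BFGS needs $\Theta(Q^2\ln(1/\varepsilon))$ iterations to reach $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$. The constants and thresholds depend only on the fixed parameters.*

## 6 Conclusions

For the updates (2.2), the convergence theorem of [15] can be strengthened to the bound $O(Q^2\ln(1/\varepsilon))$, free of the memory and the dimension. For se-BFGS with any fixed $m\ge5$ and $N\ge49$, which includes the setting of the experiments in [15], this order cannot be improved, even with exact stepsizes. By Theorem 3.2, the same method with memory one has a bound linear in $Q$, so additional memory makes the worst case worse. The slow sequence uses shifts which oscillate by a factor of order $Q$, and forbidding the shift to increase restores the linear bound.

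The constants in the lower bound depend on $m$ and were not optimized. We have not determined the exact order for $2\le m\le4$, for $N<49$ or for the secant variant $\beta=\gamma=\tilde b$. Like the convergence theorem of [15], our results concern the method without restarts. They describe the worst case only, and the practical effect of non-increasing shifts has not been tested.

## References

[1] Byrd, R.H., Nocedal, J.: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26, 727-739 (1989)

[2] Byrd, R.H., Nocedal, J., Schnabel, R.B.: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63, 129-156 (1994)

[3] Dai, Y.-H.: *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13, 693-701 (2002)

[4] Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530 (2023)

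[5] de Klerk, E., Glineur, F., Taylor, A.B.: *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Letters 11, 1185-1199 (2017)

[6] Diao, R.: *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686 (2026)

[7] Ding, L., Jin, Q., Yang, J., Zhou, B.: *On the complexity of BFGS method for smooth convex optimization without strong convexity*, arXiv:2608.16009 (2026)

[8] Goujaud, B., Taylor, A., Dieuleveut, A.: *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291 (2023)

[9] Jin, Q., Jiang, R., Mokhtari, A.: *Non-asymptotic global convergence rates of BFGS with exact line search*, arXiv:2404.01267 (2024)

[10] Liu, D.C., Nocedal, J.: *On the limited memory BFGS method for large scale optimization*, Math. Programming 45, 503-528 (1989)

[11] Powell, M.J.D.: *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in: Nonlinear Programming, SIAM-AMS Proceedings 9, 53-72 (1976)

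[12] Powell, M.J.D.: *Nonconvex minimization calculations and the conjugate gradient method*, in: Numerical Analysis, Lecture Notes in Mathematics 1066, 122-141 (1984)

[13] Taylor, A.B., Hendrickx, J.M., Glineur, F.: *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming 161, 307-345 (2017)

[14] Vlček, J., Lukšan, L.: *Shifted limited-memory variable metric methods for large-scale unconstrained optimization*, J. Comput. Appl. Math. 186, 365-390 (2006)

[15] Vlček, J., Lukšan, L.: *Some modifications of the limited-memory variable metric optimization methods*, Report V-1290, Prague, ICS AS CR (2023)
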